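# On the Number of Redundant Atoms Needed for Universal Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary is universal if every signal in $\mathbb R^d$ can be approximated by $k=sd$ of its atoms with relative error at most $\varepsilon$. Known bounds describe how the required overcompleteness grows when it is large. We ask at which precision it first exceeds one, and what the first few redundant atoms achieve. We find that a single redundant atom changes the order of the optimal worst-case error, from $1-s$ for the best basis to $(1-s)^{3/2}$. A number of redundant atoms independent of $d$ and $s$ brings the constant in front of $(1-s)^{3/2}$ arbitrarily close to one as $s\to1$. Our main result shows that this constant is optimal among all dictionaries with $d+o(d)$ atoms, however coherent or ill-conditioned. Hence, the required number of redundant atoms passes from bounded to linear in $d$ at $\varepsilon=(1+o(1))(1-s)^{3/2}$. The lower bound exceeds the volumetric one by a factor of $e^{3/2}$, and cannot be obtained from isotropic signals.

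## I. Introduction

Redundant dictionaries are preferred to bases because additional atoms allow sparser approximations. Redundancy is usually measured by the overcompleteness $o=n/d$, where $n$ is the number of atoms and $d$ is the dimension. In high dimensions, this measure does not distinguish a basis from a basis with a few extra atoms. We show that the two can behave very differently when all signals must be represented.

Our setting is that of Mulayoff and Michaeli [1]. They studied the minimal overcompleteness $o^\dagger$ at which every signal has a $k$-sparse approximation with relative error $\varepsilon$, where $k=sd$. They showed that the identity matrix gives $o^\dagger=1$ whenever $\varepsilon>\sqrt{1-s}$. In the other direction, the union bound in [1, Th. 3] keeps $o^\dagger$ away from one when $\varepsilon<(e^{-3/2}-o(1))(1-s)^{3/2}$, as $s\to1$. Their other sufficient condition for worst-case signals is stated for $s\le1/3$. This leaves a wide range of precisions in which it is unknown whether any redundancy is needed. We ask how many atoms, counted one by one, must be added to a basis in this range.

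Related work concerns other regimes. A union bound for complex dictionaries appears in [2], exponentially large dictionaries are treated in [3], and the typical error of Gaussian dictionaries is analyzed by the replica method in [4]. The closest geometric result is the zone theorem of Jiang and Polyanskii [5], which settles the case $n=d$, $k=d-1$. We are not aware of an earlier analysis of dictionaries with $d+1$, or $d+o(d)$, atoms from the standpoint of universality.

We show that in most of the open range the minimal number of atoms is either $d$ or exactly $d+1$. We then locate, with its exact leading constant as $s\to1$, the precision at which a linear number of redundant atoms becomes necessary. The constructions are elementary. The main work is the matching lower bound, which requires a signal distribution adapted to the dictionary.

Section II states the results and Section III derives them. Section IV evaluates the bounds numerically. Three lemmas are proved in the appendices.

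## II. Main Results

Throughout, $1\le k<d$, and we write
$$
j=d-k,\qquad \beta=j/d=1-s .
$$

**Definition 1 (Representation error [1]).** For $x\neq0$ and $\Phi\in\mathbb R^{d\times n}$, let
$$
\epsilon(x,\Phi)=\min_{\|\alpha\|_0\le k}\frac{\|x-\Phi\alpha\|}{\|x\|}.
$$

**Definition 2 (Optimal error with $r$ redundant atoms).** For an integer $r\ge0$, let
$$
\mathcal E_r=\inf_{\Phi\in\mathbb R^{d\times(d+r)}}\ \max_{x\ne0}\ \epsilon(x,\Phi).
$$

We denote by $n^\dagger=d\,o^\dagger$ the least number of atoms in a dictionary satisfying $\epsilon(x,\Phi)\le\varepsilon$ for all $x$. A dictionary that does not span $\mathbb R^d$ has worst-case error one, so $n^\dagger\ge d$ whenever $\varepsilon<1$.

Let us first explain why one atom can matter. For the identity matrix, the worst signal has entries of equal magnitude, so that none is cheap to discard. Now append the all-ones atom. It subtracts an arbitrary constant, after which any tight cluster of entries can be discarded. A bad signal must therefore avoid clusters, which suggests entries spread uniformly over $[-\sqrt3,\sqrt3]$. A window holding a fraction $\beta$ of these entries has variance $\beta^2$, which gives a squared relative error of $\beta^3$.

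### A. Dictionaries without redundancy

We begin with a benchmark. It is a version, with multiplicities, of the polynomial proofs of the zone theorem [6], [7].

**Proposition 1 (Bases).** *Every basis has worst-case error at least $\beta$, and some basis has worst-case error at most $2\beta$.*

The bases attaining this order are ill-conditioned, since an orthonormal basis has error $\sqrt\beta$. A lower bound for general dictionaries therefore cannot take near-orthogonality for granted.

### B. Dictionaries with few redundant atoms

**Theorem 1 (Lower bound).** *For every $\theta\in(0,1)$ there is $c_0>0$ such that, if*
$$
\frac1{c_0}\le j\le c_0d\qquad\text{and}\qquad r\le \frac{c_0\,j}{\log(1/\beta)},
$$
*then $\mathcal E_r\ge(1-\theta)\beta^{3/2}$.*

For a white Gaussian signal, the error of the identity matrix concentrates at $(\sqrt{\pi/6}+o(1))\beta^{3/2}$ as $d\to\infty$ and then $\beta\to0$. Since $\sqrt{\pi/6}<1$, no estimate of the covered area of the sphere that only shows it to be exponentially small can give Theorem 1. This includes the union bounds of [1], [2].

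**Theorem 2 (Upper bound with one redundant atom).** *The dictionary $\Phi=[I\ \ \mathbf 1]$ satisfies, for all $x\neq0$,*
$$
\epsilon^2(x,\Phi)\le3\Big(1+\frac1j\Big)\frac{\beta^3}{1-\beta^2}.
$$

**Theorem 3 (Upper bound with $r$ redundant atoms).** *Let $r\ge1$ and $b=(j+r)/d\le5/9$. Partition the coordinates into $r$ blocks of size at most $\lceil d/r\rceil$, and let $\Phi$ consist of the standard basis and the indicator vectors of the blocks. Then, for all $x\ne0$,*
$$
\epsilon^2(x,\Phi)\le\Big(1+\frac{12}5b^2\Big)\Big(b\Big(1+\frac6r\Big)+\frac4d\Big)^3 .
$$

Proposition 1 and Theorem 2 determine $n^\dagger$ exactly in a whole region of parameters.

**Corollary 1 (Exact dictionary size).** *Let $4\le j\le d/4$. If $2\beta\le\varepsilon<1$ then $n^\dagger=d$. If $2\beta^{3/2}\le\varepsilon<\beta$ then $n^\dagger=d+1$.*

Theorem 3 also gives $\limsup_{d\to\infty}\mathcal E_{100}\le0.98\beta$ for every fixed $s\ge1/2$, whereas $\mathcal E_0\ge\beta$. Thus, at each such sparsity, the limiting worst-case error is discontinuous in the overcompleteness at $o=1$.

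Combining Theorems 1 and 3 locates the point at which the overcompleteness leaves one.

**Corollary 2 (Sharp threshold).** *For every $\theta\in(0,1)$ there are $s_0<1$ and $c_0>0$ such that, for every fixed $s\in(s_0,1)$ and all sufficiently large $d$ with $k=sd$,*
$$
\begin{aligned}
\varepsilon\ge(1+\theta)\beta^{3/2}\ &\Longrightarrow\ n^\dagger\le d+\lceil20/\theta\rceil,\\
\varepsilon<(1-\theta)\beta^{3/2}\ &\Longrightarrow\ n^\dagger\ge\Big(1+\frac{c_0\beta}{\log(1/\beta)}\Big)d .
\end{aligned}
$$

## III. Derivations

Given a basis, let $\Psi=[\psi_1\cdots\psi_d]$ be its dual basis, so that $\Psi^\top x$ is the coefficient vector of $x$. The span of the atoms outside a set $J$ is
$$
Z_J=\{x:\ (\Psi^\top x)_J=0\}.
$$
Rescaling the vectors $\psi_i$ does not change these subspaces.

For a symmetric matrix $M$, we write $M_T$ for the principal submatrix indexed by $T$. The matrix $\Psi_T$ consists of the columns indexed by $T$, and $\mathbb B$ is the Euclidean unit ball of the appropriate dimension. We use the facts that $M\mathbb B=(MM^\top)^{1/2}\mathbb B$ for any matrix $M$, and that $0\preceq S\preceq S'$ implies $S^{1/2}\mathbb B\subseteq S'^{1/2}\mathbb B$.

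### A. Bounds for bases

For the lower bound in Proposition 1, we maximize a product of linear forms as in [6], [7]. We then use a maximum principle argument of the kind familiar from Lorentz's incomplete polynomials [8].

Let $x$ maximize $|F|$ on the unit sphere, where $F(x)=\prod_i\langle\psi_i,x\rangle$, and let $\mu=|F(x)|>0$. Fix $J$ with $|J|=j$. Write $x=u\cos\phi+v\sin\phi$ with unit vectors $u\perp Z_J$ and $v\in Z_J$, where $0\le\phi<\pi/2$. The distance from $x$ to $Z_J$ is $\cos\phi$, so we may assume $\phi>0$.

The polynomial $f(y)=F(u+yv)$ has degree at most $k$, since the factors indexed by $J$ are constant. For real $y$ it satisfies $|f(y)|\le\mu(1+y^2)^{d/2}$, with equality at $a=\tan\phi$. Put $\lambda=\tan(\phi/2)<1$. If $|w|=1$, then $y=\frac a2(w+w^{-1})$ is real and
$$
1+y^2=\frac{|1+\lambda^2w^2|^2}{(1-\lambda^2)^2}.
$$
The function
$$
G(w)=\frac{w^kf\big(\tfrac a2(w+w^{-1})\big)}{(1+\lambda^2w^2)^d}
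$$
is holomorphic near the closed unit disc. Its maximal modulus on the unit circle, and hence on the disc, is attained at $w=1$. Therefore,
$$
0\le\frac{G'(1)}{G(1)}=k-\frac{2d\lambda^2}{1+\lambda^2}=k-d(1-\cos\phi),
$$
which gives $\cos\phi\ge\beta$.

For the upper bound, the identity matrix suffices when $\beta\ge1/4$. Otherwise, split the coordinates into $j$ blocks of size at least $\lfloor1/\beta\rfloor\ge4$. In each block we perturb the equally spaced configuration that is extremal in [5]. In a block of size $\ell$, take the dual vectors
$$
\psi_i=\cos(\pi i/\ell)\,e_1+\sin(\pi i/\ell)\,e_2+\zeta\,1_{\{i\ge3\}}\,e_i,\qquad i=1,\dots,\ell,
$$
with $\zeta>0$. They are linearly independent and have norm at least one. Every vector $x$ in the block satisfies $|\langle\psi_i,x\rangle|\le(\pi/2\ell+\zeta)\|x\|$ for some $i$. Omitting that atom in each block gives a relative error of at most $5\pi\beta/8+\zeta$, which is below $2\beta$ for small $\zeta$. ∎

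### B. Lower bound

We now prove Theorem 1. We may assume that the dictionary spans $\mathbb R^d$. Select $d$ atoms forming a basis, and let $N$ be the span of the other $r$ atoms. The span of any $k$ atoms lies in $Z_J+N$ for some $J$ with $|J|=j$. It thus suffices to find a signal far from all these subspaces.

Fix $\eta\le1/100$ with $1/\eta$ an integer, and set
$$
L=\eta^{-8},\qquad m=\lceil\eta j\rceil,\qquad \rho=\beta\sqrt j=\beta^{3/2}\sqrt d .
$$
Below, $\beta$ is sufficiently small and $j$ is sufficiently large in terms of $\eta$ alone, and
$$
2r\log(1/\beta)\le\eta^2j. \tag{1}
$$

**The test signal.** Our first step splits the Gram matrix of the dual basis into a bounded part and a part generated by few effective dimensions. It is a regularized form of the normalizations of Lewis [9] and Forster [10].

**Lemma 1 (Normalization).** *The vectors $\psi_i$ can be rescaled so that, with $R=(I+\Psi\Psi^\top/L)^{-1}$, the matrix $Q=\Psi^\top R\Psi$ has unit diagonal. In that case $0\preceq Q\preceq LI$ and $\operatorname{tr}(I-R)=d/L$.*

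The proof is in Appendix A. We fix this scaling and put $B=\Psi^\top(I-R)\Psi$, so that $\Psi^\top\Psi=Q+B$. Let $u$ be uniform on $[-\frac12,\frac12]^d$ and let $g,g'$ be standard Gaussian vectors, all independent. Define
$$
x=R\Psi u+\eta^{-7/2}(I-R)^{1/2}g+\eta^{1/2}g',\qquad c=\Psi^\top x . \tag{2}
$$
The first term is a randomized form of the signed sums in Bang's lemma [11], and it spreads out the coefficients. The second is a strong noise in the directions where the basis is ill-conditioned. The third is a weak isotropic noise. Since $R^2\preceq R$, Lemma 1 gives
$$
\mathbb E\|x\|^2\le\big(\tfrac1{12}+2\eta\big)d . \tag{3}
$$

**Excluding irregular supports.** Call a set $T$ *tame* if $\|Q_T-I\|\le\eta$. Subsets of tame sets are tame. Call a set $J$ of size $j$ *regular* if it has a tame subset of size at least $(1-\eta)j$.

**Lemma 2 (Irregular sets are rare).** *There are $C,\gamma>0$, depending only on $\eta$, such that the number of irregular sets of size $j$ is at most $C^j\beta^{-(1-\gamma)j}$.*

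The proof is in Appendix B. By (1), we may assume $r\le\min(1,\gamma)j/2$.

For a given $J$, project $x$ onto a subspace of dimension $\ell=j-r$ orthogonal to $Z_J+N$. Because of the third term in (2), this projection has density at most $(2\pi\eta)^{-\ell/2}$. A ball of radius $\rho$ in $\mathbb R^\ell$ has volume at most $(2\pi e\rho^2/\ell)^{\ell/2}$. Hence,
$$
\mathbb P\big(\operatorname{dist}(x,Z_J+N)\le\rho\big)\le(2e/\eta)^{j/2}\beta^{\,j-r}.
$$
Summing over irregular sets and taking $\beta$ small, we obtain
$$
\mathbb P\big(\operatorname{dist}(x,Z_J+N)\le\rho\text{ for some irregular }J\big)\le\big(C\sqrt{2e/\eta}\,\beta^{\gamma/2}\big)^j\le2^{-j}. \tag{4}
$$

**Counting small subsets.** A union bound over regular sets would lose a constant factor. Instead, we count their subsets of size $m$, as in the moment method of [12]. For a tame set $T$ of size $m$ and $0<t\le\beta$, define the symmetric convex body
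$$
\mathcal A_{T,t}=[-t,t]^T+\rho\,(B_T+\eta^7I)^{1/2}\,\mathbb B .
$$

**Lemma 3 (Small-ball estimate).** *For every such $T,t$ and every $z\in\mathbb R^T$,*
$$
\mathbb P\big(c_T\in z+(1+\eta)\mathcal A_{T,t}\big)\le\big(2e^{4\eta}(t+\eta\beta)\big)^m .
$$

The proof is in Appendix C. The bound does not involve $B$, because the volume added by the ellipsoid is cancelled by the second term in (2).

To account for the redundant atoms, let $F_T=\Psi_T^\top N$, which has dimension at most $r$. Consider the event
$$
\mathcal H_{T,t}=\{\|x\|^2\le d\ \text{ and }\ c_T\in\mathcal A_{T,t}+F_T\}.
$$
Since $T$ is tame,
$$
\Psi_T^\top\Psi_T=Q_T+B_T\preceq2\eta^{-7}(B_T+\eta^7I).
$$
Thus, $\|x\|^2\le d$ implies $c_T\in D\mathcal A_{T,t}$, where $D=\sqrt2\,\eta^{-7/2}\beta^{-3/2}$. On $\mathcal H_{T,t}$, the component of $c_T$ in $F_T$ therefore lies in $F_T\cap(D+1)\mathcal A_{T,t}$.

By the standard volumetric estimate, this set is covered by
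$$
\big(1+2(D+1)/\eta\big)^r\le\beta^{-2r}\le e^{\eta m}
$$
translates of $\eta\mathcal A_{T,t}$. Here we used that $\beta$ is small, and then (1). Lemma 3 now gives
$$
\mathbb P(\mathcal H_{T,t})\le\big(2e^{5\eta}(t+\eta\beta)\big)^m .
$$

Let $X_t$ be the number of tame sets $T$ of size $m$ for which $\mathcal H_{T,t}$ holds. There are at most $d^m/m!$ candidates. By Markov's inequality, with probability at least $1-\eta^{-1}e^{-\eta m}$,
$$
X_t\le\frac{\big(2e^{6\eta}(t+\eta\beta)d\big)^m}{m!}\qquad\text{for all }t\in\{\eta\beta,2\eta\beta,\dots,\beta\}. \tag{5}
$$
By (3), with probability at least $\eta/(1+\eta)$,
$$
\|x\|^2\le(1+\eta)(1+24\eta)\,\frac d{12}\le d . \tag{6}
$$
For large $j$, there is therefore a realization $x$ that satisfies (5) and (6) and avoids the event in (4). We fix it.

**Bounding the distance.** Let $|J|=j$. Choose $y\in N$ and $\Delta\in\mathbb R^d$ such that
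$$
x-y-\Delta\in Z_J,\qquad \|\Delta\|=\operatorname{dist}(x,Z_J+N).
$$
We claim that
$$
\|\Delta\|^2\ge\frac{(1-15\eta)^3}{1+\eta}\cdot\frac{\beta^3d}{12}. \tag{7}
$$
This is clear if $\|\Delta\|>\rho$. Otherwise $J$ is regular, and we choose a tame set $J_0\subseteq J$ with $|J_0|\ge(1-\eta)j$. Put $p=\Psi_{J_0}^\top R\Delta$. Then
$$
\|p\|^2\le\|Q_{J_0}\|\,\|R^{1/2}\Delta\|^2\le(1+\eta)\|\Delta\|^2 . \tag{8}
$$
For every $T\subseteq J_0$,
$$
c_T=p_T+\Psi_T^\top(I-R)\Delta+\Psi_T^\top y .
$$
The second term lies in $\rho B_T^{1/2}\mathbb B$, since $\|(I-R)^{1/2}\Delta\|\le\rho$. The third lies in $F_T$.

Let $J(t)=\{i\in J_0:|p_i|\le t\}$. It follows that $\mathcal H_{T,t}$ holds for every $m$-element subset $T$ of $J(t)$, so $\binom{|J(t)|}{m}\le X_t$. For $t$ in the grid, (5) then gives
$$
|J(t)|\le m+2e^{6\eta}(t+\eta\beta)d .
$$
For an arbitrary $t\in[0,\beta/2]$, round $t$ up to the grid. Using $m\le2\eta j$ and $e^{6\eta}\le1+7\eta$, we get
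$$
|J(t)|\le m+2e^{6\eta}(t+2\eta\beta)d\le2td+14\eta j .
$$
With $t_0=(1-15\eta)\beta/2$, this implies $|J_0\setminus J(t)|\ge2(t_0-t)d$ for $0\le t\le t_0$. Consequently,
$$
\|p\|^2=\int_0^\infty2t\,|J_0\setminus J(t)|\,dt\ \ge\ \frac23t_0^3d=(1-15\eta)^3\,\frac{\beta^3d}{12}.
$$
Together with (8), this proves (7).

Finally, (6) and (7) give
$$
\epsilon^2(x,\Phi)\ge\frac{(1-15\eta)^3}{(1+\eta)^2(1+24\eta)}\,\beta^3 .
$$
Choosing $\eta$ small in terms of $\theta$, and then $c_0$ small in terms of $\eta$, proves Theorem 1. ∎

### C. Upper bound with one redundant atom

We next prove Theorem 2. The encoder keeps the shortest window of entries, as in the shortest-half estimator of robust statistics [13].

Sort the entries so that $x_1\le\dots\le x_d$, and let $\delta=\min_i(x_{i+j}-x_i)$. Use the atom $\mathbf 1$ to subtract the midpoint of a window attaining this minimum. Use $k-1$ coordinate atoms to correct all entries outside the window. The squared error is at most $(j+1)\delta^2/4$.

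Now split the indices into their $j$ residue classes modulo $j$. Within a class, consecutive entries differ by at least $\delta$. A class of size $\ell$ therefore satisfies
$$
\sum_i x_i^2\ge\frac1\ell\sum_{i<i'}(x_{i'}-x_i)^2\ge\frac{\delta^2(\ell^3-\ell)}{12}.
$$
The class sizes have mean $1/\beta$. By convexity, $\|x\|^2\ge\delta^2d(\beta^{-2}-1)/12$. Combining the two estimates proves the theorem. ∎

### D. Upper bound with $r$ redundant atoms

To prove Theorem 3, we choose one window in each block and coordinate the choices by a Lagrange multiplier, as in bit allocation [14].

Normalize $\|x\|^2=d$. For a set $J$ inside one block, let $v(J)=\min_t\sum_{i\in J}(x_i-t)^2$, with $v(\emptyset)=0$. Suppose we choose a set $J_a$ in each block $a$, with total size at least $j+r=bd$. The $r$ indicators and the coordinate atoms outside these sets number at most $k$, and they achieve squared error $\sum_av(J_a)$.

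Put
$$
h=\big\lceil6b\lceil d/r\rceil\big\rceil,\qquad\tau_1=12b^2,\qquad q^2=1+\tau_1/5 .
$$
The assumption $b\le5/9$ gives $q\le4/3$. For $\tau\ge0$, define
$$
G_a(\tau)=\max\{\tau|J|-v(J):\ J\text{ in block }a,\ |J|\le h\}.
$$
We first show that
$$
\sum_aG_a(\tau)\ge\frac2q\Big(\frac\tau3\Big)^{3/2}d,\qquad0\le\tau\le\tau_1 . \tag{9}
$$

Let $W=\sqrt3\,q$, and draw $t$ from the density $\frac3{4W^3}(W^2-t^2)_+$. Dropping the positive part in this density gives
$$
\mathbb E\,\big(\tau-(x_i-t)^2\big)_+\ge\frac{\tau^{3/2}}{W^3}\Big(W^2-x_i^2-\frac\tau5\Big).
$$
Let $\Lambda_a$ be the sum of the right-hand sides over block $a$. Some $t$ then satisfies $\sum_{i}(\tau-(x_i-t)^2)_+\ge\Lambda_a$, where the sum is over that block.

If at most $h$ entries of the block lie within $\sqrt\tau$ of $t$, this proves $G_a(\tau)\ge\Lambda_a$. Otherwise, one half of that window contains $\lceil h/2\rceil$ entries, all within $\sqrt\tau/2$ of its midpoint. In that case,
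$$
G_a(\tau)\ge\frac38\tau h\ge2\tau b\lceil d/r\rceil\ge\frac{\tau^{3/2}}W\lceil d/r\rceil\ge\Lambda_a .
$$
Summing over the blocks and using $W^2-1-\tau/5\ge2q^2$ proves (9).

At $\tau=\tau_1$, the right-hand side of (9) equals $16b^3d/q\ge\tau_1bd$. Any choice of maximizers at $\tau_1$ therefore has total size at least $bd$. Let $\tau^*\le\tau_1$ be the smallest $\tau\ge0$ at which some choice of maximizers has this property. It exists because there are finitely many choices, each optimal on a closed set of values of $\tau$.

At $\tau^*$ there is also a choice of maximizers with total size below $bd$. If $\tau^*=0$, take the empty sets. Otherwise, take a choice that is optimal along a sequence increasing to $\tau^*$. Passing from this choice to the larger one a block at a time, we obtain maximizers whose total size $\nu d$ satisfies
$$
bd\le\nu d\le bd-1+h\le bd(1+6/r)+4 .
$$
By (9), their total cost is
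$$
\tau^*\nu d-\sum_aG_a(\tau^*)\le d\,\max_{z\ge0}\Big(3z^2\nu-\frac{2z^3}q\Big)=q^2\nu^3d .
$$
This proves Theorem 3. ∎

## IV. Numerical Illustration

The table evaluates the closed-form bounds in the limit $d\to\infty$. Upper bounds are rounded up.

| $s$ | Identity [1] | Every basis (at least) | $d+1$ atoms (at most) | $d+100$ atoms (at most) | $(1-s)^{3/2}$ |
|---|---|---|---|---|---|
| 0.5 | 0.707 | 0.5 | 0.708 | 0.489 | 0.354 |
| 0.75 | 0.5 | 0.25 | 0.224 | 0.147 | 0.125 |
| 0.9 | 0.316 | 0.1 | 0.0551 | 0.0350 | 0.0316 |
| 0.99 | 0.1 | 0.01 | 0.00174 | 0.00110 | 0.001 |

At $s=0.9$, appending one atom to the identity improves its worst-case SNR by more than $15$ dB, and beats every basis by more than $5$ dB. The last column is the asymptotic threshold. It is not a proved lower bound at these values of $s$, since our constant $c_0$ in Theorem 1 is very small.

## V. Conclusion

We studied universal sparse representation at overcompleteness close to one. In the worst case, one redundant atom changes the order of the optimal error. A bounded number of redundant atoms is optimal, up to a factor arbitrarily close to one as $s\to1$, among all dictionaries with sublinear redundancy. This identifies $(1-s)^{3/2}$ as the asymptotic precision at which overcompleteness proper becomes necessary.

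We have not determined the exact threshold at a fixed $s$, nor whether the discontinuity persists for all $s<1/2$. The optimal leading constant for exactly one redundant atom also remains open. Our bounds place it between $1$ and $\sqrt3$.

## Appendix A: Proof of Lemma 1

For $a\in(0,\infty)^d$, consider
$$
f(a)=\frac1L\sum_i\log a_i-\log\det\Big(I+\frac1L\sum_ia_i\psi_i\psi_i^\top\Big).
$$
Since $\Psi^\top\Psi\succeq\mu I$ for some $\mu>0$, the determinant is at least $\prod_i(1+\mu a_i/L)$. As $L>1$, the function $f$ tends to $-\infty$ when $a$ leaves every compact subset of $(0,\infty)^d$. It therefore has a maximizer.

Replace $\psi_i$ by $\sqrt{a_i}\,\psi_i$ at this maximizer. The condition $\nabla f=0$ becomes $\psi_i^\top R\psi_i=1$ for every $i$. The eigenvalues of $Q$ are $\lambda/(1+\lambda/L)\le L$, where $\lambda$ ranges over the eigenvalues of $\Psi^\top\Psi$. Finally, $I-R=R\Psi\Psi^\top/L$ has trace $\operatorname{tr}(Q)/L=d/L$. ∎

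## Appendix B: Proof of Lemma 2

We use decoupling and factorization in the manner of Bourgain and Tzafriri [15]. Let $A=Q-I$, which has zero diagonal and satisfies $\|A\|\le L$. For a set $J$ of size $j$, put
$$
\kappa(J)=\max_{a,b\in\{\pm1\}^J}a^\top A_Jb .
$$
Grothendieck's theorem in its factorization form, with $K_G<2$ [16], provides probability vectors $p,q$ on $J$ such that
$$
|a^\top A_Jb|\le2\kappa(J)\Big(\sum_ip_ia_i^2\Big)^{1/2}\Big(\sum_iq_ib_i^2\Big)^{1/2}\qquad\text{for all }a,b\in\mathbb R^J .
$$
Delete the indices at which $p_i$ or $q_i$ exceeds $2/(\eta j)$. At most $\eta j$ indices are deleted, and the remaining submatrix has norm at most $4\kappa(J)/(\eta j)$. Hence, an irregular set satisfies $\kappa(J)>\eta^2j/4$.

Fix an irregular $J$ and signs $a,b$ attaining $\kappa(J)$. Since $A$ has zero diagonal, averaging over all partitions $J=J_1\cup J_2$ yields one for which
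$$
\sum_{i\in J_1}\sum_{l\in J_2}a_iA_{il}b_l>\eta^2j/16 .
$$
Define $v\in\mathbb R^d$ by $v_i=\sum_{l\in J_2}A_{il}b_l$. Then $\|v\|^2\le L^2j$ and $\sum_{i\in J_1}|v_i|>\eta^2j/16$. Put
$$
U=\{i:|v_i|>\eta^2/32\},\qquad\gamma=\frac{\eta^4}{1024L^2}.
$$
We have $|U|\le j/\gamma$ and $\sum_{i\in J_1\cap U}|v_i|>\eta^2j/32$. By the Cauchy–Schwarz inequality, $|J_1\cap U|\ge\gamma j$.

We can therefore encode $J$ in three steps.

1. Specify $J\setminus(J_1\cap U)$, which has at most $(1-\gamma)j$ elements. The number of choices is at most $\beta^{-(1-\gamma)j}(1+\beta)^d\le e^j\beta^{-(1-\gamma)j}$.
2. Mark each of its elements as belonging to $J_1$, or to $J_2$ with sign $b_l$. There are at most $3^j$ choices, and they determine $U$.
3. Specify $J_1\cap U$ as a subset of $U$, in at most $2^{j/\gamma}$ ways.

The lemma follows with $C=3e\,2^{1/\gamma}$. ∎

## Appendix C: Proof of Lemma 3

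Write $\mathcal A=\mathcal A_{T,t}$, $S=B_T+\eta^7I$ and $\Theta=\det(I+\eta^{-6}B_T)^{1/2}$. We bound the density of $c_T$ and the volume of $\mathcal A$ separately.

**Density.** By (2), $c_T=Q_Tu_T+G+Y$, where $G\sim\mathcal N(0,\eta^{-7}B_T)$ and the three terms are independent. Since $T$ is tame, $Q_Tu_T$ has density at most $(1-\eta)^{-m}$, supported in $\{z:\|z\|^2\le m\}$. This density is therefore bounded by
$$
(1-\eta)^{-m}e^{\eta m/2}e^{-\eta\|z\|^2/2}.
$$
A Gaussian integral gives $\mathbb E\,e^{-\eta\|z-G\|^2/2}\le\Theta^{-1}$ for every $z$. Adding $Y$ cannot increase the supremum of the density. Hence, the density of $c_T$ is at most
$$
(1-\eta)^{-m}e^{\eta m/2}\,\Theta^{-1}. \tag{10}
$$

**Volume.** We use the Gaussian shift argument from the usual proof of the dual Sudakov inequality [17]. Let $\xi\sim\mathcal N(0,\Gamma)$, where
$$
\Gamma=\eta^4\beta^2(I+\eta^{-6}S),
$$
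and let $\mathcal C=[-\eta\beta,\eta\beta]^T$. Since $\Gamma\succeq\eta^4\beta^2I$, the density of $\xi$ is at least $\det(I+\eta^{-6}S)^{-1/2}$ times that of $\mathcal N(0,\eta^4\beta^2I)$. Moreover, $I+\eta^{-6}S\preceq(1+\eta)(I+\eta^{-6}B_T)$. Applying Chebyshev's inequality in each coordinate gives
$$
\mathbb P(\xi\in\mathcal C)\ge(1+\eta)^{-m/2}(1-\eta^2)^m\,\Theta^{-1}.
$$

Each $z\in\mathcal A$ can be written as $z=p+w$, with $p\in[-t,t]^T$ and $w\in\rho S^{1/2}\mathbb B$. Since $\Gamma\succeq\eta^{-2}\beta^2S$,
$$
w^\top\Gamma^{-1}w\le\eta^2\rho^2/\beta^2=\eta^2j\le\eta m .
$$
Let $\mathcal C^+=[-t-\eta\beta,\,t+\eta\beta]^T$. By the symmetry of $\mathcal C$ and the inequality $\cosh\ge1$,
$$
\mathbb P(z+\xi\in\mathcal C^+)\ge\mathbb P(w+\xi\in\mathcal C)\ge e^{-\eta m/2}\,\mathbb P(\xi\in\mathcal C).
$$
The integral of the left-hand side over all $z\in\mathbb R^T$ equals the volume of $\mathcal C^+$. Therefore,
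$$
\operatorname{vol}(\mathcal A)\le\big(2(t+\eta\beta)\big)^m\,e^{\eta m/2}(1+\eta)^{m/2}(1-\eta^2)^{-m}\,\Theta . \tag{11}
$$

Multiply (10) by (11) and by the dilation factor $(1+\eta)^m$. The determinant $\Theta$ cancels. For $\eta\le1/100$, the remaining factor per coordinate satisfies
$$
\frac{e^{\eta}(1+\eta)^{3/2}}{(1-\eta)(1-\eta^2)}\le e^{4\eta},
$$
which proves the lemma. ∎
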